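\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Much Can Dependence Change a Two-Server Queue? ---\\ Extremal Couplings of Poisson Service Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $M/M_D/2$ queue, each server completes services at the points of a Poisson clock, and the two clocks are tied together by common shocks. We fix the clock rates $\nu_1,\nu_2$ and allow every jointly stationary coupling of the clocks that is independent of the Poisson arrivals. For arrival rate $\lambda<\nu_1+\nu_2$, we prove that the infimum and the supremum of the long-run mean number of customers are
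\[
\frac{\lambda+(\sqrt{\nu_1}\mp\sqrt{\nu_2})^2}{2(\nu_1+\nu_2-\lambda)}+O(1),
\]
with a remainder bounded uniformly in $\lambda$. At each end, one coupling works for all loads. In particular, two equal Poisson clocks can be coupled so that the mean number of customers stays within an absolute constant of that in the $M/D/1$ queue with the same load. We also find the sharp rate at which the counts of two jointly stationary Poisson processes can approach correlation $-1$ or $+1$. For equal rates, the variance of the pooled count over a time $t$ can be made at most $(2/(3\sqrt3\pi)+o(1))\log t$, and no smaller constant is possible.
\end{abstract}

\section{Introduction}

\subsection{Motivations}

Thapa and Zhao \cite{TZ} introduced the $M/M_D/2$ queue, whose servers follow the Marshall--Olkin (MO) law \cite{MO}. The model is driven by three independent Poisson streams of shocks. Those of rate $\mu_i$ complete the service at server $i$, and those of rate $\mu_{12}$ complete both services. Server $i$ therefore sees a Poisson clock of rate $\nu_i=\mu_i+\mu_{12}$, and the dependence lies entirely in the way the two clocks are coupled.

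The model is compared in \cite{TZ} with its two limiting cases, independent servers and bulk service. These are the ends of the MO family, which contains only positive dependence. We ask where the ends of the whole range are:
\begin{quote}
If each server keeps its Poisson clock, how short and how long can the queue be made by the choice of coupling alone?
\end{quote}
The answer bounds the error made by treating two such servers as independent. It also leads to a question about the clocks themselves. One Poisson process cannot be the mirror image of another, because both jump upwards. How nearly can their fluctuations cancel?

\subsection{Literature review}

Mitchell, Paulson and Beswick \cite{MPB} simulated tandem queues with service correlations of both signs. For parallel servers, the closest works are \cite{TZ} and its extension to $c$ servers by Bu, Thapa and Zhao \cite{BTZ}. The latter shows that Markovian completion rates which depend only on the set of busy servers, and are consistent under restriction of that set, must come from MO shocks. To leave the MO family one has to give up this structure.

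Negatively correlated Poisson processes were studied by Griffiths, Milne and Wood \cite{GMW}. Chiu, Jackson and Kreinin \cite{CJK} construct Poisson processes with extreme correlation at a fixed terminal time. A queue responds to all time scales up to its relaxation time, so one horizon is not enough for our purpose.

The classical tool for coupling at many scales is the dyadic scheme of Koml\'os, Major and Tusn\'ady \cite{KMT}, whose error is logarithmic in the horizon. Our construction follows their plan of splitting counts from coarse intervals to fine ones. A logarithmic order is thus to be expected. The work lies in finding the exact constant for the clocks, and in removing the logarithm for the queue.

Three further ideas are borrowed. Rio \cite{Rio} identified the role of the third cumulant in the best coupling of a single sum with a normal variable. Coupling through polynomial perturbations of Gaussian vectors was developed by Davie \cite{Davie}. Linearizing a transport problem and smoothing by the heat kernel, to obtain the constant in front of a logarithm, is the approach of Ambrosio, Stra and Trevisan \cite{AST} to random matching. On the queueing side we use the representation of Loynes \cite{Loynes}, the moment identity of Kingman \cite{Kingman}, and standard ladder-height arguments \cite{Asmussen}.

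\subsection{Main contributions in this paper}

All results concern jointly stationary clocks.

Theorem~\ref{th:clock} gives the best constant in the approach to perfect correlation. For a sign $\sigma=\pm1$, there is a coupling with
\[
1-\sigma\operatorname{Corr}\bigl(N_1(0,t],N_2(0,t]\bigr)\le
\left(\frac{(\nu_1^{-1/2}-\sigma\nu_2^{-1/2})^2}{12\sqrt3\,\pi}+o(1)\right)\frac{\log t}{t},\qquad t\to\infty,
\]
and no coupling satisfies this with a smaller constant.

Theorem~\ref{th:queue} determines, for independent Poisson arrivals, both ends of the range of the mean number in the system. The error is at most a constant depending only on $\nu_1$ and $\nu_2$. The couplings built for Theorem~\ref{th:clock} attain the two ends at every load. For unequal rates, the MO family reaches neither end in heavy traffic. For equal rates it covers exactly the upper half of the heavy-traffic range.

\subsection{Organization of the paper}

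Section~\ref{sec:clocks} defines the clocks and proves the lower bound in Theorem~\ref{th:clock}. Section~\ref{sec:constr} constructs the extremal couplings. Section~\ref{sec:queue} treats the queue. Section~\ref{sec:impact} makes the comparison with the $M/M_D/2$ model, and Section~\ref{sec:end} concludes.

\section{Dependent Poisson service clocks}\label{sec:clocks}

\begin{definition}
A \emph{clock pair} with rates $\nu_1\ge\nu_2>0$ is a pair $(N_1,N_2)$ of point processes on $\R$ whose joint law is invariant under translations, and in which $N_i$ is a Poisson process of rate $\nu_i$.
\end{definition}

The MO pairs are those of the form $N_i=P_i+P_{12}$, where $P_1,P_2,P_{12}$ are independent Poisson processes and $P_{12}$ has rate $\mu_{12}\in[0,\nu_2]$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\nu_1,\nu_2$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Put $s_i=\sqrt{\nu_i}$, fix $\sigma\in\{-1,+1\}$, and define
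\[
a_i(dx)=\frac{N_i(dx)-\nu_i\,dx}{s_i},\qquad d=a_1-\sigma a_2,\qquad D(t)=d(0,t].
\]
The distance from correlation $\sigma$ is measured by
\[
V(t)=\Var D(t)=2t\bigl[1-\sigma\operatorname{Corr}(N_1(0,t],N_2(0,t])\bigr],
\qquad \overline V(T)=\frac1T\int_0^\infty V(t)e^{-t/T}\,dt .
\]
Finally, let
\[
\kappa=\frac1{s_1}-\frac{\sigma}{s_2},\qquad \gamma=\frac1{12\sqrt3\,\pi}.
\]

\begin{theorem}\label{th:clock}
Fix $\nu_1,\nu_2$ and $\sigma$.
\begin{description}
\item[(a)] Every clock pair satisfies $\liminf_{T\to\infty}\overline V(T)/\log T\ge2\gamma\kappa^2$. Consequently, it satisfies $\limsup_{t\to\infty}V(t)/\log t\ge 2\gamma\kappa^2$.
\item[(b)] There is a clock pair with $\limsup_{t\to\infty}V(t)/\log t\le2\gamma\kappa^2$.
\end{description}
\end{theorem}

\begin{proof}[Proof of part (a)]
The third cumulants of $a_1$ and $\sigma a_2$ differ at every scale. We add these differences over the scales and then apply the Cauchy--Schwarz inequality once.

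\textbf{Step 1: A stationary primitive.}
Let $T\ge2$ and $U(x)=\int_{(-\infty,x]}e^{-(x-y)/T}d(dy)$. Then $d=U'+U/T$ as distributions, and $U(0)=T^{-1}\int_0^\infty d(-t,0]\,e^{-t/T}dt$. If $t_1,t_2$ are independent exponential variables of mean $T$, then $|t_1-t_2|$ has the same exponential law. Hence
\begin{equation}\label{eq:U}
\beta^2:=\E U(0)^2=\tfrac12\E\bigl[V(t_1)+V(t_2)-V(|t_1-t_2|)\bigr]=\tfrac12\overline V(T).
\end{equation}

\textbf{Step 2: A cubic identity.}
For $1\le u\le T^2$ let
\[
p_u(x)=(4\pi u)^{-1/2}e^{-x^2/(4u)},\qquad g_u=p_u'+p_u/T,
\]
and put $a_{i,u}=p_u*a_i$ and $d_u=p_u*d=g_u*U$. Note that $\int|g_u|\le Cu^{-1/2}$.

For $j\ge2$, the $j$th cumulant of $a_{i,u}(0)$ is $s_i^{2-j}\int p_u^j$. Since $\int p_u^3=3\gamma/u$,
\[
\E\bigl[a_{1,u}(0)^3-(\sigma a_{2,u}(0))^3\bigr]=3\gamma\kappa/u .
\]
Apply $x^3-y^3=\frac32(x-y)(x^2+y^2)-\frac12(x-y)^3$ and integrate over $u$. Joint stationarity allows us to move the convolution with $g_u$ from $U$ to the squares. This gives
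\begin{equation}\label{eq:cubic}
6\gamma\kappa\log T=\tfrac32\E\bigl[U(0)(H_1+H_2)\bigr]-\tfrac12\int_1^{T^2}\E\, d_u(0)^3\,du,
\end{equation}
where
\[
H_i=\int_1^{T^2}\!\!\int_\R g_u(y)\bigl(a_{i,u}(y)^2-\E a_{i,u}(y)^2\bigr)\,dy\,du .
\]

\textbf{Step 3: The variance of $H_i$.}
Let $k(x,x')=\int_1^{T^2}\!\int g_u(y)p_u(y-x)p_u(y-x')\,dy\,du$. The Poisson cumulant formula gives
\[
\E H_i^2=2\iint k(x,x')^2\,dx\,dx'+\nu_i^{-1}\int k(x,x)^2\,dx .
\]
By Young's inequality, the $L^2(\R)$ norm of $x\mapsto k(x,x)$ is at most $C\int_1^\infty u^{-1/2}u^{-3/4}du\le C$.

Write $r=\omega_1^2+\omega_2^2+(\omega_1+\omega_2)^2$. The Fourier transform of $k$ satisfies
\[
|\widehat k(\omega_1,\omega_2)|^2=\bigl((\omega_1+\omega_2)^2+T^{-2}\bigr)\frac{(e^{-r}-e^{-T^2r})^2}{r^2}.
\]
Under the integral we may replace $(\omega_1+\omega_2)^2$ by $r/3$, by symmetry among $\omega_1$, $\omega_2$ and $-\omega_1-\omega_2$. The set $\{r\le x\}$ has area $\pi x/\sqrt3$. Plancherel's identity therefore yields
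\[
\iint k^2=3\gamma\int_0^\infty\Bigl(\frac r3+\frac1{T^2}\Bigr)\frac{(e^{-r}-e^{-T^2r})^2}{r^2}\,dr\le2\gamma\log T+C .
\]
Here we used $\int_0^\infty(e^{-r}-e^{-T^2r})\,dr/r=2\log T$ and $0\le e^{-r}-e^{-T^2r}\le\min(1,T^2r)$. Thus $\E H_i^2\le4\gamma\log T+C$.

\textbf{Step 4: The remainder.}
We have $\|d_u(0)\|_2\le C\beta u^{-1/2}$. The cumulants in Step 2 give $\|d_u(0)\|_6\le Cu^{-1/4}$. By H\"older's inequality,
\[
\E|d_u(0)|^3\le\|d_u(0)\|_2^{3/2}\|d_u(0)\|_6^{3/2}\le C\beta^{3/2}u^{-9/8}.
\]
So \eqref{eq:cubic} implies
\[
6\gamma|\kappa|\log T\le3\beta\,(4\gamma\log T+C)^{1/2}+C\beta^{3/2}.
\]
If $\beta^2\le\gamma\kappa^2\log T$, the last term is $O((\log T)^{3/4})$. In all cases, therefore, $\beta^2\ge(\gamma\kappa^2-o(1))\log T$. Now use \eqref{eq:U}.
\end{proof}

\section{Construction of the extremal clock pairs}\label{sec:constr}

We distribute the points of both clocks from long intervals into shorter ones. An interval is cut into $M$ parts at once, and the two multinomial splits are coupled. Rounding costs $O(1)$ per split, while the optimal cost is a multiple of $\log M$. Letting $M$ grow slowly makes the rounding negligible.

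\subsection{A quadratic correction}

Fix $M\ge2$. Let $\mathcal H=\{z\in\R^M:\sum_jz(j)=0\}$, and let $Z$ be a standard Gaussian vector in $\mathcal H$. For $z\in\mathcal H$ put
\[
S_jz=z(1)+\dots+z(j)\quad(0\le j\le M),\qquad h(z)=\tfrac16\sum_jz(j)^3 .
\]

\begin{lemma}\label{lem:Q}
There is an even quadratic polynomial map $Q:\mathcal H\to\mathcal H$ such that
\begin{align}
\langle z,Q(z)\rangle-\operatorname{div}Q(z)&=h(z),\label{eq:div}\\
\frac1M\sum_{j=1}^M\E\,(S_jQ(Z))^2&\le\gamma\log M+C,\label{eq:cost}
\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The vectors $e_k(j)=\sqrt{2/M}\cos(\pi k(j-\frac12)/M)$, $1\le k<M$, form an orthonormal basis of $\mathcal H$. With $\alpha_k=4\sin^2(\pi k/(2M))$ we have $S_je_k=\alpha_k^{-1/2}\sqrt{2/M}\sin(\pi kj/M)$. Hence $\sum_j(S_jz)^2=\sum_kz_k^2/\alpha_k$, where $z_k=\langle z,e_k\rangle$.

Let $c_{klm}=\sum_je_k(j)e_l(j)e_m(j)$, so that $h(z)=\frac16\sum c_{klm}z_kz_lz_m$. Define the coordinates of $Q$ by
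\[
Q_k(z)=\frac12\sum_{l,m}c_{klm}\frac{\alpha_k}{\alpha_k+\alpha_l+\alpha_m}\,(z_lz_m-1_{\{l=m\}}).
\]
Symmetrization shows that the cubic part of $\langle z,Q\rangle-\operatorname{div}Q$ is $h$. The remaining part is
\[
-\frac12\sum_{k,l}c_{kll}\frac{\alpha_k}{\alpha_k+2\alpha_l}z_k-\sum_{k,l}c_{kll}\frac{\alpha_l}{\alpha_k+2\alpha_l}z_k=-\frac12\sum_kz_k\sum_lc_{kll}.
\]
It vanishes because $\sum_le_l(j)^2=1-1/M$ does not depend on $j$. This proves \eqref{eq:div}.

The Gaussian variance formula and a second symmetrization give
\[
\sum_j\E(S_jQ(Z))^2=\frac16\sum_{k,l,m}\frac{c_{klm}^2}{\alpha_k+\alpha_l+\alpha_m}.
\]
Expanding the product of cosines shows that $c_{klm}^2=1/(2M)$ if one index is the sum of the other two, or if $k+l+m=2M$. Otherwise $c_{klm}=0$. When $k+l+m=2M$ the denominator is at least $3$, so these triples contribute $O(1)$ to \eqref{eq:cost}.

For the others, use $\max(4\theta^2/\pi^2,\theta^2-\theta^4/12)\le4\sin^2(\theta/2)\le\theta^2$ on $[0,\pi]$ to get
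\[
\frac1{\alpha_k+\alpha_l+\alpha_{k+l}}=\frac{M^2}{2\pi^2(k^2+kl+l^2)}+O(1).
\]
Grouping terms by the value of $k+l$, we find that the left side of \eqref{eq:cost} equals
\[
\frac1{8\pi^2}\sum_{k,l\ge1,\ k+l<M}\frac1{k^2+kl+l^2}+O(1)
=\frac{\log M}{8\pi^2}\int_0^1\frac{dx}{1-x+x^2}+O(1).
\]
The integral is $2\pi/(3\sqrt3)$, which gives \eqref{eq:cost}.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $K$ be multinomial with $n$ trials and $M$ equally likely outcomes, and let $m=n/M$. There is $n_0(M)$ such that, for $n\ge n_0(M)$, one can couple $K$ and $Z$ so that
\begin{equation}\label{eq:succ}
\max_j\bigl|S_j\bigl(K-m\one-\sqrt m\,Z-Q(Z)\bigr)\bigr|\le2
\end{equation}
with probability at least $1-\exp(-n^{1/50})$.
\end{lemma}

\begin{proof}
In this proof the constants depend on $M$, and $n$ is large. Put $R=m^{1/50}$ and $\eta=R^4/m$.

\textbf{Step 1: Smoothing.}
Let $\psi(y)=\exp(-|y|^2/2+h(y)/\sqrt m)$. By Stirling's formula and $\sum_jy(j)=0$,
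\[
\P(K=m\one+\sqrt m\,y)=c_n\psi(y)e^{O(\eta)}
\]
at all lattice points with $|y|\le3R$, where $c_n$ does not depend on $y$.

Let $\vartheta\in\mathcal H$ be independent of $K$, with $S_1\vartheta,\dots,S_{M-1}\vartheta$ independent and of density $(1-|x|)^+$. In the coordinates given by partial sums, the density of $K+\vartheta$ is the multilinear interpolation of the probability mass function of $K$.

This interpolation has nonnegative weights and reproduces affine functions. In the variable $y$ its mesh is $O(m^{-1/2})$, and on a mesh cell containing $y$ the second derivatives of $\psi$ are $O(R^2)\psi(y)$. Thus $K^*=(K-m\one+\vartheta)/\sqrt m$ has density
\[
f(y)=c_n'\psi(y)e^{O(\eta)},\qquad|y|\le2R.
\]

\textbf{Step 2: Removing the cubic term.}
Let $\Psi(z)=z+Q(z)/\sqrt m$ on $\mathcal B=\{|z|\le R\}$. On this ball, $\Psi-\mathrm{id}$ and its derivative are $o(1)$. So $\Psi$ is injective, and its image lies between the balls of radii $R/2$ and $2R$. By \eqref{eq:div},
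\[
f(\Psi(z))\det\Psi'(z)=c_n'\exp\Bigl(-\frac{|z|^2}2+\frac{h-\langle z,Q\rangle+\operatorname{div}Q}{\sqrt m}+O(\eta)\Bigr)=c_n'e^{-|z|^2/2+O(\eta)}.
\]

Define a law for $Z'$ as follows. Outside $\mathcal B$ it agrees with the law of $Z$. Conditionally on $\mathcal B$, it is the law of $\Psi^{-1}(K^*)$ given $K^*\in\Psi(\mathcal B)$. The ratio of the densities of $Z'$ and $Z$ is then $e^{O(\eta)}$ everywhere.

Both $\P(Z\notin\mathcal B)$ and $\P(K^*\notin\Psi(\mathcal B))$ are at most $Ce^{-cR^2}$, the latter by Hoeffding's inequality. We can therefore arrange that $Z'\in\mathcal B$ and $K^*=\Psi(Z')$, outside an event of probability at most $Ce^{-cR^2}\le\exp(-n^{1/50})$.

\textbf{Step 3: From $Z'$ to $Z$.}
Couple $Z'$ and $Z$ by successive conditional quantiles in orthonormal coordinates \cite{Rosenblatt}. Each conditional density of $Z'$ is within a factor $e^{O(\eta)}$ of the standard normal density. For its distribution function $G$, the function $\log(G/(1-G))$ is thus within $O(\eta)$ of its normal counterpart. The derivative of that counterpart is bounded below by a positive constant. Hence $|Z'-Z|=O(\eta)$ almost surely.

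Outside the exceptional event of Step 2,
\[
K-m\one+\vartheta=\sqrt m\,Z'+Q(Z')=\sqrt m\,Z+Q(Z)+o(1).
\]
Since $|S_j\vartheta|\le1$, this gives \eqref{eq:succ}.
\end{proof}

\subsection{Splitting one interval}

For $n<n_0(M)$, take $K$ and $Z$ to be independent. Given two counts $n_1,n_2$, the \emph{splitting rule} is as follows. Draw $Z$. Using the couplings above, draw $K_1$ with $n_1$ trials conditionally on the Gaussian value $Z$. Independently, draw $K_2$ with $n_2$ trials conditionally on the Gaussian value $\sigma Z$. Each $K_i$ is then multinomial. The discrepancy of the split is the centred vector
\[
\Delta=\frac{K_1-(n_1/M)\one}{s_1}-\sigma\frac{K_2-(n_2/M)\one}{s_2}.
\]
From now on, $\eps=1/100$.

\begin{lemma}\label{lem:split}
For every $M\geq 2$ there is $\ell_*(M)$ such that the following hold for $\ell\ge\ell_*(M)$.
\begin{description}
\item[(1)] Let $n_i$ be Poisson with mean $\nu_i\ell$, with any joint law. Then $\|S_j\Delta-\kappa S_jQ(Z)\|_2\le C$ for all $j$, where $C$ does not depend on $M$ or $\ell$.
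\item[(2)] Let $n_1,n_2$ be fixed, with $|n_i-\nu_i\ell|\le2s_i\ell^{1/2+\eps}$. Then $\P(\max_j|S_j\Delta|>\ell^{3\eps})\le\exp(-\ell^\eps)$.
\end{description}
\end{lemma}

\begin{proof}
Since $Q$ is even, whenever \eqref{eq:succ} holds for both splits we have
\[
|S_j\Delta-\kappa S_jQ(Z)|\le\Bigl|\sqrt{\frac{n_1}{\nu_1}}-\sqrt{\frac{n_2}{\nu_2}}\Bigr|\frac{|S_jZ|}{\sqrt M}+C
\le\sum_{i=1}^2\frac{|n_i-\nu_i\ell|}{\nu_i\sqrt\ell}\cdot\frac{|S_jZ|}{\sqrt M}+C .
\]
In (1), $Z$ is independent of the counts and $\E(S_jZ)^2\le M$, so the right side has bounded $L^2$ norm. For fixed $M$, the probability that \eqref{eq:succ} fails decays faster than any power of $\ell$, while the left side has $L^4$ norm $O(\ell)$. This proves (1).

In (2), if also $|Z|\le\ell^\eps$, the display gives $\max_j|S_j\Delta|\le C_M\ell^{2\eps}$. The excluded events have probability at most $C_M\exp(-c\ell^{2\eps})$. This proves (2).
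\end{proof}

We enlarge $\ell_*$ so that it is nondecreasing, is at least $2$, and satisfies
\begin{equation}\label{eq:contract}
\ell^{1/2+\eps}/M+2\ell^{3\eps}\le(\ell/M)^{1/2+\eps}\qquad\text{for }\ell\ge\ell_*(M).
\end{equation}

\subsection{The stationary pair}

Put $\ell_0=\ell_*(2)$. For $r\ge1$, let $M_r$ be the largest $M\in\{2,\dots,r+1\}$ with $\ell_*(M)\le\ell_{r-1}$, and put $\ell_r=M_r\ell_{r-1}$. Then $M_r\to\infty$ and $M_r\le C\log\ell_{r-1}$.

The \emph{cells of level $r$} are the half-open intervals between consecutive points of $\theta_r+\ell_r\mathbb Z$. Here $\theta_0$ is uniform on $[0,\ell_0)$, and $(\theta_r-\theta_{r-1})/\ell_{r-1}$ is uniform on $\{0,\dots,M_r-1\}$, all independently. These nested partitions form the \emph{grid}. Its law is translation invariant.

Start at a level $r^*$ with independent Poisson counts of means $\nu_i\ell_{r^*}$ in all cells. Split the cells independently by the splitting rule, level by level. At level $0$, place the points independently and uniformly in their cells. Let $\mathcal G_r$ be the $\sigma$-field generated by the grid and by the counts of both clocks at level $r$. For $r\le r^*$ the following properties hold.
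\begin{description}
\item[(P1)] The grid and the clocks are jointly stationary. Each $N_i$ is a Poisson process of rate $\nu_i$, independent of the grid.
\item[(P2)] Given $\mathcal G_r$, $r\ge1$, the cells of level $r$ are split independently by the splitting rule with $M=M_r$.
\item[(P3)] Given $\mathcal G_r$, the points of $N_1$ are independent and uniform in their cells of level $r$.
\end{description}
The marginal laws of the grid, $N_1$ and $N_2$ do not depend on $r^*$. Their joint laws are therefore tight, and we take a subsequential weak limit as $r^*\to\infty$. Property (P1) passes to the limit. No point then lies on a cell boundary, so cell counts are almost surely continuous functionals. Properties (P2) and (P3) can be tested with bounded continuous functions involving finitely many cells. They hold in the limit for every $r$. We call the limit the \emph{extremal pair of sign $\sigma$}.

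For $r\ge1$, define a continuous function $D_r$ on each cell of level $r$ by linear interpolation of $S_0\Delta,\dots,S_{M_r}\Delta$, where $\Delta$ is the discrepancy of that cell. For $x$ in a cell $I$ of level $r\geq0$ with left endpoint $x_0$, we have
\begin{equation}\label{eq:bridge}
D_0(x)+\dots+D_r(x)=d(x_0,x]-\frac{x-x_0}{\ell_r}\,d(I),
\end{equation}
where the case $r=0$ defines $D_0$. The right side is at most $N_1(I)/s_1+N_2(I)/s_2$ in absolute value. Since $\|d(I)/\ell_r\|_2\le2\ell_r^{-1/2}$ is summable in $r$, telescoping gives
\begin{equation}\label{eq:series}
d(x,y]=\sum_{r\ge0}\bigl(D_r(y)-D_r(x)\bigr)
\end{equation}
in $L^2$ and almost surely, for fixed $x<y$.

\begin{proof}[Proof of Theorem~\ref{th:clock}(b)]
For $r\ge1$, the function $D_r$ is $\mathcal G_{r-1}$-measurable and has mean zero given $\mathcal G_r$. So the terms of \eqref{eq:series} with $r\ge1$ are orthogonal. The term with $r=0$ is bounded in $L^2$.

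A fixed point $x$ is uniformly placed in its cell. Apply Lemma~\ref{lem:split}(1) conditionally on the grid, and use \eqref{eq:cost} and convexity of the square. This gives
\[
\E D_r(x)^2\le v_r,\qquad \E D_r'(x)^2\le\frac{4v_r}{\ell_{r-1}^2},
\]
where
\[
v_r=\bigl(|\kappa|(\gamma\log M_r+C)^{1/2}+C\bigr)^2=(\gamma\kappa^2+o(1))\log M_r .
\]

If $\ell_r\le t$, then $0$ and $t$ lie in different cells of level $r$, and (P2) gives $\E(D_r(t)-D_r(0))^2\le2v_r$. The sum of $\log M_r$ over these levels is at most $\log t$. They contribute at most $(2\gamma\kappa^2+o(1))\log t$.

A level with $\ell_r>t$ contributes at most $4v_r\min(1,t^2/\ell_{r-1}^2)$. Since $v_r\le C\log(r+1)$ and $\ell_r\ge2\ell_{r-1}$, these terms add up to $O(\log\log t)$.
\end{proof}

\subsection{A locality property}

The queue will sample $D$ at a random time that depends on $N_1$. We therefore need to control large discrepancies conditionally on $N_1$. Call a cell $I$ of level $r\ge1$ \emph{faulty} if either
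\begin{itemize}
\item $|a_1(I)|>\ell_r^{1/2+\eps}$, or
\item $|a_2(I)|\le2\ell_r^{1/2+\eps}$ and $\sup_I|D_r|>\ell_r^{3\eps}$.
\end{itemize}

\begin{lemma}\label{lem:local}
For the extremal pair and a cell $I$ of level $r\ge1$, the following hold.
\begin{description}
\item[(1)] Almost surely, if neither $I$ nor any cell containing it is faulty, then $N_1(I)+N_2(I)\le C\ell_r$ and $\sup_I|D_r|\le\ell_r^{3\eps}$.
\item[(2)] Given the grid and $N_1$, the probability that $I$ is faulty is at most a function $g_I$ of the restriction of $N_1$ to $I$, with $\E[g_I\mid\mathrm{grid}]\le C\exp(-\ell_r^\eps/2)$.
\end{description}
\end{lemma}

\begin{proof}
(1) By Chebyshev's inequality and the Borel--Cantelli lemma, all sufficiently large cells $J\supset I$ satisfy $|d(J)|\le|J|^{1/2+\eps}$. Suppose a cell $J$ satisfies this inequality and is not faulty. Then $|a_2(J)|\le2|J|^{1/2+\eps}$, so its discrepancy has $\max_j|S_j\Delta|\le|J|^{3\eps}$. The value of $d$ on its $j$th subcell is $d(J)/M+\Delta(j)$. By \eqref{eq:contract}, that subcell satisfies the inequality too. Downward induction gives (1).

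(2) Let $\pi(k,n_2)$ be the probability of a fault under the splitting rule, given that $K_1=k$ and that the second count is $n_2$. By (P2), this is the probability of a fault in $I$ given $\mathcal G_r$ and all counts of $N_1$ at level $r-1$. By (P3) at level $r-1$, conditioning further on all of $N_1$ does not change it.

We may thus take $g_I=\sup_{n_2}\pi(K_1,n_2)$. At most $C\ell_r$ values of $n_2$ satisfy $|a_2(I)|\le2\ell_r^{1/2+\eps}$. Lemma~\ref{lem:split}(2) gives
\[
\E[g_I\mid\mathrm{grid}]\le\P\bigl(|a_1(0,\ell_r]|>\ell_r^{1/2+\eps}\bigr)+C\ell_r\exp(-\ell_r^\eps),
\]
and the Poisson tail bound completes the proof.
\end{proof}

\section{The queue with coupled clocks}\label{sec:queue}

Customers arrive according to a Poisson process $A$ of rate $\lambda$, independent of the clock pair. They share an infinite waiting room, and no server is idle while a customer waits. A point of $N_i$ completes the service in progress at server $i$, if there is one. Any rule may be used to choose between two idle servers. For an MO pair and the random choice used in \cite{TZ}, this is the $M/M_D/2$ queue.

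Put $\nu=\nu_1+\nu_2$, $\delta=\nu-\lambda>0$ and $\rho=\lambda/\nu$. Let $L(t)$ be the number of customers in the system, with $L(0)=0$. As $L$ need not be Markov, we work with
\[
\underline L=\liminf_{t\to\infty}\E L(t),\qquad\overline L=\limsup_{t\to\infty}\E L(t).
\]
For $\sigma=\pm1$ let
\[
B_\sigma(\lambda)=\frac{\lambda+(\sqrt{\nu_1}+\sigma\sqrt{\nu_2})^2}{2(\nu-\lambda)} .
\]

\begin{theorem}\label{th:queue}
There is a constant $C$, depending only on $\nu_1$ and $\nu_2$, with the following properties.
\begin{description}
\item[(a)] For every clock pair and every $0<\lambda<\nu$,
\[
B_{-1}(\lambda)-C\le\underline L\le\overline L\le B_{+1}(\lambda)+C .
\]
\item[(b)] For each $\sigma$ there is one clock pair that satisfies Theorem~\ref{th:clock}(b) and, for every $0<\lambda<\nu$,
\[
B_\sigma(\lambda)-C\le\underline L\le\overline L\le B_\sigma(\lambda)+C .
\]
\end{description}
\end{theorem}

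\subsection{Reduction to a maximum}

Write $A(k)=A(0,k]$ and $a_i(k)=a_i(0,k]$. For a process $F$ on the nonnegative integers, independent of $A$ and with $F(0)=0$, put
\[
\Phi(F)=\E\sup_{k\ge0}\bigl(A(k)-\nu k-F(k)\bigr).
\]
The functional $\Phi$ is convex in $F$ and nondecreasing in $\lambda$. Let $X=s_1a_1+s_2a_2$. Time reversal maps clock pairs to clock pairs and does not change $V$.

\begin{lemma}\label{lem:reduce}
The queue driven by the time reversal of $(N_1,N_2)$ satisfies
\[
\Phi(X)\le\underline L\le\overline L\le\Phi(X)+\lambda+1 .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the sum of the two driving clocks, and let
\begin{equation}\label{eq:aux}
L^\circ(t)=\sup_{0\le u\le t}\bigl(A(u,t]-\Lambda(u,t]\bigr).
\end{equation}
Every departure uses a point of $\Lambda$, so $L\ge L^\circ$. When $L\ge2$, every point of $\Lambda$ causes a departure, including simultaneous points. Induction over the events gives $L\le L^\circ+1$.

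By stationarity and reversal, $\E L^\circ(t)$ increases to $\E\sup_{u\ge0}(A(0,u]-(N_1+N_2)(0,u])$. This is at least $\Phi(X)$. For $u\in[k,k+1]$, the expression under the supremum is at most
\[
A(0,1]+A(1,k+1]-(N_1+N_2)(0,k].
\]
As $A$ is stationary and independent of the clocks, the limit is at most $\lambda+\Phi(X)$.
\end{proof}

\subsection{Random walk estimates uniform in the load}

Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ centred variables with all exponential moments, independent of $A$. Put
\[
\xi_k=A(k-1,k]-\nu-\zeta_k,\qquad Y_k=\xi_1+\dots+\xi_k,\qquad W=\max_{k\ge0}Y_k,
\]
and let $\tau$ be the first index with $Y_\tau=W$.

\begin{lemma}\label{lem:walk}
Let $\nu/2\le\lambda<\nu$, let $x\ge0$, and let $w\ge1$ be an integer. With constants depending only on $\nu$ and the law of $\zeta_1$, the following hold.
\begin{description}
\item[(1)] $\bigl|\E W-(\lambda+\Var\zeta_1)/(2\delta)\bigr|\le C$.
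\item[(2)] $\P(Y_k\ge W-x\text{ for some $k\geq0$ with }|k-\tau|\ge w)\le C(1+x)^3w^{-1/4}$.
\item[(3)] Suppose $\zeta_k=s\,a_1(k-1,k]$ for a constant $s$. For each $k\geq0$, let $g_k\in[0,1]$ be a function of the restriction of $N_1$ to $(k-w,k+w]$, with $\E g_k\le\eta$. Then $\E g_\tau\le Cw^3\sqrt\eta$.
\end{description}
\end{lemma}

\begin{proof}
\textbf{Step 1: Ladder estimates.}
Let $\xi$ be a copy of $\xi_1$, independent of $W$. Uniformly in $\lambda$, we have $\P(\xi\ge1)\ge c$ and $\P(\xi\le-\nu)\ge c$. Also $\E e^{\theta\xi}\le1-\theta\delta+C\theta^2$ for $0\le\theta\le1$, so the exponential supermartingale gives
\begin{equation}\label{eq:lund}
\P(W\ge y)\le e^{-c\delta y},\qquad y\geq0.
\end{equation}
Let $q=\P(W=0)>0$. Since $W$ has the law of $(W+\xi)^+$, we get $\delta=\E(W+\xi)^-\ge q\,\E\xi^-$. Hence $q\le C\delta$.

Decomposing at the last strict ascending ladder epoch shows that $\P(W\le x)$ is $q$ times the mean number of ladder points in $[0,x]$, including the origin. Since $\P(\xi\ge1)\ge c$,
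\begin{equation}\label{eq:F1}
\P(W\le x)\le Cq(1+x)\le C\delta(1+x).
\end{equation}

Put $b_k(x)=\P(Y_k\ge\max_{i\le k}Y_i-x)$. Reversing the increments gives $b_k(x)=\P(\min_{i\le k}Y_i\ge-x)$. Thus $\sum_kb_k(x)$ is the mean time to go below $-x$. By the same reversal, the mean of the first weak descending ladder epoch equals the mean number of strict ascending ladder points, which is $1/q$. Since $\P(\xi\le-\nu)\ge c$, going below $-x$ takes at most $C(1+x)$ descending ladder steps on average. Wald's identity gives
\begin{equation}\label{eq:F2}
\sum_{k\ge0}b_k(x)\le C(1+x)/q .
\end{equation}

\textbf{Step 2: Proof of (1).}
Let $J=(W+\xi)^-$. The identity $\E(W+\xi)^2=\E W^2+\E J^2$ yields
\[
2\delta\,\E W=\lambda+\Var\zeta_1+\delta^2-\E J^2 .
\]
By \eqref{eq:F1}, $\E J^2\le\E[\xi^2;W\le|\xi|]\le C\delta$. This proves (1).

\textbf{Step 3: Proof of (2).}
Let $T_w$ be the first $k\ge w$ with $Y_k\ge-x$, and put
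\[
p=\P\Bigl(\max_{k\le w}Y_k\le x,\ T_w<\infty\Bigr),\qquad y=w^{1/4}.
\]
The atoms of $A(w)$ have mass at most $C/\sqrt w$. Hence $\P(-x-y\le Y_w\le x)\le C(1+x+y)/\sqrt w$.

On the event $\{\max_{k\le w}Y_k\le x,\ Y_w<-x-y\}$, let $p'$ be the probability of $T_w<\infty$ given the first $w$ steps. By \eqref{eq:lund}, $p'\le e^{-c\delta y}$, and so $p'\le(1-p')/(c\delta y)$. On the same event, $T_w=\infty$ implies $W\le x$. By \eqref{eq:F1}, this event contributes at most $\P(W\le x)/(c\delta y)\le C(1+x)/y$ to $p$. Therefore $p\le C(1+x)w^{-1/4}$.

The event in (2) provides indices $i$ and $j\ge i+w$ with $Y_i,Y_j\ge W-x$. The walk restarted at $i$ stays at most $x$ and has $T_w<\infty$. After that time it rises by at most $2x$. By the Markov property, the probability in (2) is at most
\[
\sum_{i\geq0}b_i(x)\cdot p\cdot\P(W\le2x).
\]
Now apply \eqref{eq:F1} and \eqref{eq:F2}. The factors $q$ and $1/q$ cancel.

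\textbf{Step 4: Proof of (3).}
We may assume $\eta\le1$. The indices $k\le w$ contribute at most $(w+1)\eta$. For $k>w$ let $O_k=\lceil\sum_{k-w<i\le k+w}|\xi_i|\rceil$, whose law does not depend on $k$.

If $\tau=k$, then both $Y_{k-w}$ and $Y_{k+w}$ are at least $W-O_k$. The time intervals before, inside and after the window are independent. Hence
\[
\E[g_k;\tau=k]\le\sum_n\E[g_k;O_k=n]\,b_{k-w}(n)\,\P(W\le n).
\]
Use $\E[g_k;O_k=n]\le(\eta\,\P(O_k=n))^{1/2}$, sum over $k$, and apply \eqref{eq:F1} and \eqref{eq:F2}. The result is at most
\[
C\sqrt\eta\sum_n(1+n)^2\,\P(O_{w+1}=n)^{1/2}\le C\sqrt\eta\,\bigl(\E(1+O_{w+1})^6\bigr)^{1/2}\le Cw^3\sqrt\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:queue}}

By Lemma~\ref{lem:reduce}, it suffices to prove the corresponding bounds for $\Phi(X)$. We may assume $\lambda\ge\nu/2$. Indeed, for smaller $\lambda$ the functions $B_{\pm1}$ are bounded, and $0\le\Phi(X)\le C$ follows by monotonicity from the upper bound at $\lambda=\nu/2$.

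\textbf{Step 1: Bounds for every pair.}
Let $s_\pm=s_1\pm s_2$. The process $X$ is a convex combination of $s_+a_1$ and $s_+a_2$. Convexity and Lemma~\ref{lem:walk}(1) give $\Phi(X)\le B_{+1}+C$.

If $s_-=0$, Jensen's inequality conditionally on $A$ gives $\Phi(X)\ge\Phi(0)\ge B_{-1}-C$. If $s_->0$, use the convex combination
\[
s_-a_1=\frac{s_-}{s_1}X+\frac{s_2}{s_1}(-s_-a_2).
\]
Both $\Phi(s_-a_1)$ and $\Phi(-s_-a_2)$ equal $B_{-1}+O(1)$ by Lemma~\ref{lem:walk}(1). Hence $\Phi(X)\ge B_{-1}-C$, and (a) is proved.

\textbf{Step 2: The discrepancy near the maximum.}
Now take the extremal pair of sign $\sigma$. Put $s=s_1+\sigma s_2$ and $Y_k=A(k)-\nu k-s\,a_1(k)$, with maximum $W$ first attained at $\tau$. Let
\[
\Omega_w=\max\{|D(k)-D(\tau)|:k\ge0,\ |k-\tau|\le w\}.
\]
We claim that, uniformly in $\lambda$,
\begin{equation}\label{eq:mod}
\P(\Omega_w>w^{4\eps})\le C/w .
\end{equation}
It suffices to consider large $w$. Let $r_0\ge1$ be the first level with $\ell_{r_0}\ge w^\eps$. Then $\ell_{r_0}\le w^{2\eps}$.

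Suppose that no cell of level at least $r_0$ meeting $[\tau-w,\tau+w]$ is faulty. By \eqref{eq:bridge}, \eqref{eq:series} and Lemma~\ref{lem:local}(1),
\[
\Omega_w\le C\ell_{r_0}+\sum_{r>r_0}2\ell_r^{3\eps}\min\Bigl(1,\frac w{\ell_{r-1}}\Bigr)\le Cw^{2\eps}+C(w\log w)^{3\eps}\le w^{4\eps}.
\]

It remains to bound the probability of a fault. Fix $r\ge r_0$ and condition on the grid, which is independent of $(A,N_1)$. Let $g_k=\min(1,\sum_Ig_I)$, where the sum is over the cells of level $r$ meeting $[k-w,k+w]$. As $\tau$ is a function of $(A,N_1)$, Lemma~\ref{lem:local}(2) bounds the probability of a relevant fault at level $r$ by $\E g_\tau$.

Since $w\le\ell_r^{1/\eps}$, Lemma~\ref{lem:walk}(3) applies with a window of radius at most $C\ell_r^{1/\eps}$ and with $\eta=C\ell_r^{1/\eps}\exp(-\ell_r^\eps/2)$. The total probability is at most
\[
C\sum_{r\ge r_0}\ell_r^{4/\eps}\exp(-\ell_r^\eps/4)\le C/w .
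\]
This proves \eqref{eq:mod}.

\textbf{Step 3: Moving the maximum gains only a constant.}
Fix a real number $u$. In this step the constants may depend on $u$. Let
\[
\Xi=\sup_{k\ge0}\bigl(Y_k+uD(k)\bigr)-W-uD(\tau)\ge0 .
\]
For $w=1,2,4,\dots$ put $x_w=|u|(2w)^{4\eps}$. Let $\mathcal E_w$ be the event that $\Omega_{2w}>(2w)^{4\eps}$, or that $Y_k\ge W-x_w$ for some $k$ with $|k-\tau|\ge w$. By \eqref{eq:mod} and Lemma~\ref{lem:walk}(2),
\[
\P(\mathcal E_w)\le Cw^{12\eps-1/4}.
\]

Outside $\mathcal E_w$, the quantity $Y_k-W+u(D(k)-D(\tau))$ is at most $0$ for $w\le|k-\tau|\le2w$, and at most $x_w$ for $|k-\tau|\le w$. A union bound over $w,2w,4w,\dots$ gives $\P(\Xi>x_w)\le Cw^{12\eps-1/4}$. Since $16\eps<1/4$,
\[
\E\Xi\le x_1+\sum_{w=1,2,4,\dots}x_{2w}\,\P(\Xi>x_w)\le C .
\]

For fixed $\lambda$, the variable $D(\tau)$ is integrable, because $\|D(k)\|_2\le2\sqrt k$ and $\P(\tau=k)\le\P(Y_k\ge0)$ decays exponentially. With Lemma~\ref{lem:walk}(1) we obtain
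\begin{equation}\label{eq:linear}
\E\sup_{k\ge0}\bigl(Y_k+uD(k)\bigr)=B_\sigma(\lambda)+u\,\E D(\tau)+O(1),
\end{equation}
uniformly in $\lambda$.

\textbf{Step 4: The linear term is bounded.}
If $s=0$, then $\tau$ depends only on $A$, so $\E D(\tau)=0$.

If $s>0$, take $u=s$ in \eqref{eq:linear}. The process
\[
Y_k+sD(k)=A(k)-\nu k-\sigma s\,a_2(k)
\]
is itself a random walk, with the same drift and variance as $Y$. By Lemma~\ref{lem:walk}(1), the left side of \eqref{eq:linear} is $B_\sigma(\lambda)+O(1)$. Hence $\E D(\tau)=O(1)$.

Finally take $u=\sigma s_2$. Since $X=s\,a_1-\sigma s_2D$, equation \eqref{eq:linear} becomes $\Phi(X)=B_\sigma(\lambda)+O(1)$. The time reversal of the extremal pair therefore satisfies (b). \qed

\section{Impact of the coupling on performance}\label{sec:impact}

\subsection{Homogeneous servers}

\begin{corollary}\label{cor:hom}
Let $\nu_1=\nu_2$. There are a clock pair and an absolute constant $C$ such that, for all $0<\rho<1$,
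\[
\frac{\rho}{2(1-\rho)}-C\le\underline L\le\overline L\le\frac{\rho}{2(1-\rho)}+C,
\]
and such that
\[
\Var\bigl(N_1(0,t]+N_2(0,t]\bigr)\le\Bigl(\frac2{3\sqrt3\,\pi}+o(1)\Bigr)\log t,\qquad t\to\infty .
\]
The lower bound on $\underline L$ holds for every clock pair, and no clock pair satisfies the variance bound with a smaller constant.
\end{corollary}

\begin{proof}
Rescale time so that $\nu_1=\nu_2=1$. Apply Theorems~\ref{th:clock} and~\ref{th:queue} with $\sigma=-1$, for which $\kappa=2$.
\end{proof}

The mean number in the $M/D/1$ queue is $\rho/(2(1-\rho))+\rho/2$. In this measure, two suitably coupled Poisson clocks are as good as one deterministic server of the same total capacity, up to a bounded number of customers.

\begin{remark}[Exponential processing times]
For a general clock pair, a service that begins at an arrival epoch need not have an exactly exponential duration. The reason is that the past of one clock may carry information about the future of the other. The gain in Corollary~\ref{cor:hom} does not rest on this effect.

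To see this, pause both servers and both clocks whenever fewer than two customers are present. The successive processing times at server $i$, excluding pauses, are then the successive gaps of $N_i$ after time $0$. They are exactly i.i.d.\ exponential and independent of the arrivals.

With the pauses deleted, the arrivals still form a Poisson process independent of the clocks, and the number in the system evolves as $2+L^\circ$, with $L^\circ$ as in \eqref{eq:aux}. During a pause the number is at most $1$. The proof of Lemma~\ref{lem:reduce} thus gives $t^{-1}\int_0^t\E L(u)\,du\le2+\lambda+\Phi(X)$ for every $t>0$. For the pair of Corollary~\ref{cor:hom}, with unit rates, this is at most $\rho/(2(1-\rho))+C$.
\end{remark}

\subsection{Comparison with the $M/M_D/2$ model}

For an MO pair, $X$ has independent increments and $\Var X(1)=\nu+2\mu_{12}$. Lemmas~\ref{lem:reduce} and~\ref{lem:walk}(1) show that the mean number in the system is $(\lambda+\nu+2\mu_{12})/(2\delta)+O(1)$, in agreement with the exact solution in \cite{TZ}.

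Multiply the mean number by $1-\rho$ and let $\rho\to1$, with the marginal rates fixed. Independent servers give the value $1$. The MO pairs give the interval $[1,1+\nu_2/\nu]$. By Theorem~\ref{th:queue}, the extremes over all clock pairs are $1\pm\sqrt{\nu_1\nu_2}/\nu$. Some values are listed below.
\[
\begin{array}{c|cccc}
\nu_1/\nu_2&\text{best pair}&\text{independent}&\text{worst MO pair}&\text{worst pair}\\ \hline
1&0.500&1&1.500&1.500\\
2&0.529&1&1.333&1.471\\
3&0.567&1&1.250&1.433\\
15&0.758&1&1.063&1.242
\end{array}
\]
For equal rates, the bulk-service queue considered in \cite{TZ} is the worst case over all clock pairs, up to an additive constant. For unequal rates, common shocks understate the largest possible heavy-traffic penalty of dependence by the factor $\sqrt{\nu_1/\nu_2}$.

\section{Concluding remarks}\label{sec:end}

We have located both ends of the range of the mean number in a two-server queue with jointly stationary Poisson clocks, to within a constant that does not depend on the load. The third cumulants of the clocks force a logarithmic defect in their correlation, except when equal clocks are made to coincide, and we have found its exact constant. This defect has only a bounded effect on the mean number of customers under Poisson arrivals.

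We have not determined the best additive constant in Theorem~\ref{th:queue}. Also, the extremal pairs use dependence over all time scales. They mark the limits of what a model of dependent servers can predict, and are not meant as descriptions of particular systems.

\begin{thebibliography}{99}

\bibitem{AST}
Ambrosio, L., Stra, F. and Trevisan, D. (2019)
A PDE approach to a 2-dimensional matching problem,
\textit{Probability Theory and Related Fields}, \textbf{173}, 433--477.

\bibitem{Asmussen}
Asmussen, S. (2003)
\textit{Applied Probability and Queues}, 2nd ed., Springer, New York.

\bibitem{BTZ}
Bu, Q., Thapa, S. and Zhao, Y.Q. (2026)
The $M/M_D/c$ queue with dependent servers: A canonical Markovian extension of $M/M/c$,
arXiv:2606.24881.

\bibitem{CJK}
Chiu, M., Jackson, K.R. and Kreinin, A. (2017)
Correlated multivariate Poisson processes and extreme measures,
\textit{Model Assisted Statistics and Applications}, \textbf{12}, 369--385.

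\bibitem{Davie}
Davie, A.M.
Pathwise approximation of stochastic differential equations using coupling,
preprint, University of Edinburgh.

\bibitem{GMW}
Griffiths, R.C., Milne, R.K. and Wood, R. (1979)
Aspects of correlation in bivariate Poisson distributions and processes,
\textit{Australian Journal of Statistics}, \textbf{21}, 238--255.

\bibitem{Kingman}
Kingman, J.F.C. (1962)
Some inequalities for the queue $GI/G/1$,
\textit{Biometrika}, \textbf{49}, 315--324.

\bibitem{KMT}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975)
An approximation of partial sums of independent RV's, and the sample DF. I,
\textit{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, \textbf{32}, 111--131.

\bibitem{Loynes}
Loynes, R.M. (1962)
The stability of a queue with non-independent inter-arrival and service times,
\textit{Proceedings of the Cambridge Philosophical Society}, \textbf{58}, 497--520.

\bibitem{MO}
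Marshall, A.W. and Olkin, I. (1967)
A multivariate exponential distribution,
\textit{Journal of the American Statistical Association}, \textbf{62}, 30--44.

\bibitem{MPB}
Mitchell, C.R., Paulson, A.S. and Beswick, C.A. (1977)
The effect of correlated exponential service times on single server tandem queues,
\textit{Naval Research Logistics Quarterly}, \textbf{24}, 95--112.

\bibitem{Rio}
Rio, E. (2011)
Asymptotic constants for minimal distance in the central limit theorem,
\textit{Electronic Communications in Probability}, \textbf{16}, 96--103.

\bibitem{Rosenblatt}
Rosenblatt, M. (1952)
Remarks on a multivariate transformation,
\textit{Annals of Mathematical Statistics}, \textbf{23}, 470--472.

\bibitem{TZ}
Thapa, S. and Zhao, Y.Q. (2026)
Markov modeling approach for queues with correlated service times: the $M/M_D/2$ model,
\textit{Queueing Systems}, \textbf{110}, Article 38; arXiv:2505.07648.

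\end{thebibliography}
\end{document}
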